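\documentclass[12pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ann}{\gamma_{\rm ann}}

\begin{document}

\title{The satisfiability transition in random Exact Cover at large clause size}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We locate the satisfiability transition of random positive 1-in-$K$ SAT (Exact
Cover) for large $K$. With the number of variables $N$ sent to infinity first,
the critical ratio of clauses to variables is
$\frac{e}{e-1}\frac{\ln K}{K}$ to leading order. It lies below the annealing
(first moment) bound by $[\frac{e^{2/e}}{2(e-1)}+o(1)]K^{-1-1/e}$ as
$K\to\infty$. These asymptotics hold for both the lower and the upper limit of
the threshold in $N$; we do not prove that the two limits coincide. The proof
applies the second moment method in an ensemble that fixes a locally computed
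fractional solution. To pass from almost satisfying assignments to solutions we
show, for every $K\ge3$, that the probability of satisfiability is exponentially
small at any fixed distance above the threshold.
\end{abstract}

\maketitle

\section{\label{sec:Intro}Introduction}

Classical and quantum optimization algorithms are commonly compared on random
instances of NP-complete problems. For the quantum adiabatic algorithm the
standard example is Exact Cover \cite{Farhi,SKM,AKR,YKS}, also called positive
1-in-$K$ SAT. An instance has $N$ bits and $M=\gamma N$ clauses. Each clause
names $K$ random bits and requires that exactly one of them equal 1. The basic
parameter of this ensemble is the ratio $\gamma$ at which solutions cease to
exist.

Smelyanskiy, Knysh and Morris \cite{SKM} studied this transition, together with
the dynamic threshold of the adiabatic algorithm, in the annealing
approximation. For the satisfiability transition the approximation gives the
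upper bound
\begin{equation}
\ann=\max_{0<\rho<1}\frac{h(\rho)}{-\ln[K\rho(1-\rho)^{K-1}]},\qquad
h(\rho)=-\rho\ln\rho-(1-\rho)\ln(1-\rho).\label{ann}
\end{equation}
They stated without proof that the approximation becomes exact as $K\to\infty$.
They also improved the bound by passing to a core of the formula, where
fluctuations are smaller. This leaves two questions: how close is $\ann$ to the
true transition, and which fluctuations account for the difference?

For $K=3$ the transition lies between $0.547$ \cite{KM} and $0.644$ \cite{KSM},
and the cavity method places it near $0.626$ \cite{RSZ}. For large $K$ we know
of no earlier lower bound that matches (\ref{ann}) even to leading order. Exact
thresholds are known in two other ensembles. With random negations the
transition is of percolation type \cite{ACIM}. When all variables have the same
degree, the first moment bound is exact \cite{Moore}.

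We prove two theorems. The first holds for every clause size.

\begin{theorem}\label{thm:decay}
There is an absolute constant $C$, and for every $K\ge3$ a sequence $\gamma_N$,
such that the following holds for each fixed $0<\delta\le1/K$. A random formula
with at most $(\gamma_N-\delta)N$ clauses is satisfiable with probability
tending to 1. A random formula with at least $(\gamma_N+\delta)N$ clauses is
satisfiable with probability at most $\exp(-K^{-CK}\delta^2N)$ for large $N$.
\end{theorem}

The second answers both questions for large $K$.

\begin{theorem}\label{thm:main}
As $K\to\infty$, both $\liminf_N\gamma_N$ and $\limsup_N\gamma_N$ equal
\begin{equation}
\ann-\frac{\lambda_*+o_K(1)}{K^{1+1/e}},\qquad
\lambda_*=\frac{e^{2/e}}{2(e-1)}=0.607\ldots,\label{main}
\end{equation}
and $K\ann=\frac{e}{e-1}\ln K+{\cal O}(1/\ln K)$.
\end{theorem}

The work lies in the lower bound. As in the analysis of random $K$-SAT
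\cite{CP,DSS}, we condition on the local structure of the formula and count
assignments with prescribed marginals. In Exact Cover these marginals must add
up to exactly 1 in every clause, which our local construction achieves only
approximately. The second moment therefore gives assignments that violate a tiny
fraction of the clauses, and only with probability $e^{-o(N)}$.
Theorem~\ref{thm:decay} turns this into satisfiability with high probability.

That the transition is sharp follows from Friedgut's criterion
\cite{Friedgut,CD}. The new part of Theorem~\ref{thm:decay} is the exponential
rate. The closest work is the recent proof that random $K$-SAT has a limiting
threshold \cite{Carenini,OpenAI}, its extension to NAE-SAT \cite{Zakharov}, and
the identification of the $K$-SAT threshold with the onset of positive energy
density \cite{Panchenko}. The idea of proving concentration of the time at which
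a growing formula becomes unsatisfiable is taken from Ref.~\cite{OpenAI}. A
$K$-SAT clause on distinct variables can destroy all solutions only if all of
them are frozen. An Exact Cover clause can also do so through a relation among
unfrozen variables, and this case needs a separate argument.

Section~\ref{sec:Model} fixes the model. In section~\ref{sec:AA} we evaluate the
annealing bound and prove the upper bound in Theorem~\ref{thm:main}.
Section~\ref{sec:Frac} constructs the marginals, and section~\ref{sec:Second}
computes the second moment. We prove Theorem~\ref{thm:decay} in
section~\ref{sec:Life} and finish the proof of Theorem~\ref{thm:main} in
section~\ref{sec:Final}. Open questions are listed in
section~\ref{sec:Conclusion}. Two estimates used along the way are proved in
Appendices~\ref{app:exp} and \ref{app:weights}.

\section{\label{sec:Model}The Model}

Each clause has $K$ \emph{slots}, and each slot holds an independent uniformly
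chosen variable. An assignment $\sigma\in\{0,1\}^N$ satisfies a clause if
exactly one of its slots holds a 1. With probability bounded away from zero no
clause repeats a variable, so both theorems also hold for clauses on distinct
variables.

The degree $k_v$ is the number of slots that hold $v$, and $D=K\gamma$ is the
mean degree. Sums over the variables $v\in a$ of a clause, or over the clauses
$a\ni v$ of a variable, have one term per slot.

We write w.h.p.\ for ``with probability tending to 1 as $N\to\infty$''. The
symbol $o(\cdot)$ refers to $N\to\infty$ at fixed $K$, and $o_K(1)$ to
$K\to\infty$. The letters $C,c$ denote positive absolute constants that may
change from line to line. Outside section~\ref{sec:Life}, $K$ is assumed to be
large.

We use the following standard facts. W.h.p.\ $\max_vk_v\le\ln N$ and
$\sum_vk_v^2={\cal O}(N)$, and the empirical law of the degrees tends to
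${\rm Poisson}(D)$. The average over clauses of a bounded function of a
neighborhood of fixed radius converges in probability to its expectation on a
random tree. In this tree each clause has $K$ variables, and each variable has
${\rm Poisson}(D)$ clauses besides the one through which it was reached.

\section{\label{sec:AA}Annealing approximation}

\subsection{The annealing bound at large $K$}

The logarithm of the expected number of solutions is
$N\max_\rho\{h(\rho)+\gamma\ln[K\rho(1-\rho)^{K-1}]\}+o(N)$. Put $\rho=u/K$ and
let $1.5\ln K\le D\le2\ln K$. The maximum is attained at bounded $u$, and per
clause it equals $\Sigma(D)+{\cal O}(1/K)$, where
\[
\Sigma(D)=\max_{u>0}\Big[\frac uD\ln\frac{eK}{u}+\ln u-u\Big].
\]
Write the maximizer as $u=1/z$. Then
\begin{equation}
Kze^{-D(1-z)}=1,\qquad \Sigma=\frac1{Dz}-\ln z-1,\qquad
\frac{d\Sigma}{dD}=-\frac{\ln(eKz)}{zD^2}.\label{z}
\end{equation}
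Solving $\Sigma=0$ gives
\begin{equation}
z=\frac1e+\frac1D+{\cal O}(D^{-2}),\qquad
D=\frac{e}{e-1}\ln K+{\cal O}(1/\ln K).\label{asym}
\end{equation}
At this point $d\Sigma/dD=-(e-1+o_K(1))/D$. Hence $K\ann$ differs from the zero
of $\Sigma$ by ${\cal O}(\ln K/K)$, which proves the last claim of
Theorem~\ref{thm:main}.

From now on we fix $\lambda>0$ and set
\[
D=K\ann-\lambda K^{-1/e},
\]
with $z$ given by (\ref{z}). The expansions (\ref{asym}) remain valid. They give
$Ke^{-D(1-z^2)}=K^{-z}z^{-1-z}=(e^{2/e}+o_K(1))K^{-1/e}$. Therefore
\begin{equation}
\Phi\equiv\Sigma-\frac K{2D}e^{-D(1-z^2)}
=\frac{(e-1)(\lambda-\lambda_*)+o_K(1)}{D}\,K^{-1/e}.\label{Phi}
\end{equation}

\subsection{The ensemble with fixed degrees}

Call an assignment a \emph{near-solution} if it violates at most $K^{-3}M$
clauses and puts a 1 in at most $M$ slots. Two assignments have \emph{overlap}
$s$ if there are $sM$ slots in which both put a 1.

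\begin{lemma}\label{lem:first}
(a) If $\lambda<\lambda_*$, the formula is w.h.p.\ unsatisfiable.

(b) If $\lambda>\lambda_*$, then w.h.p.\ the expected number of pairs of
near-solutions with overlap $s\ge K^{-0.05}$, given the degrees, is at most
$\exp[M(\Phi+K^{-0.4})]$.
\end{lemma}

\begin{proof}
Given the degrees, the variables are arranged uniformly over the slots. Let
$k\sim{\rm Poisson}(D)$, so that $\E t^k=e^{-D(1-t)}$.

(a) At most $z^{-M}\prod_v(1+z^{k_v})$ assignments put a 1 in exactly $M$ slots.
Each is a solution with probability
$K^M/\binom{KM}{M}=e^{-M+{\cal O}(M/K)}$. We use
$\ln(1+t)\le t-t^2/2+t^3/3$ and $Ke^{-D(1-z^3)}\le K^{-1/2}$. The exponent per
clause of the expected number of solutions is then at most
\begin{equation}
\frac KD\,\E\ln(1+z^k)-\ln z-1+{\cal O}(1/K)\le\Phi+K^{-1/2}.\label{deg}
\end{equation}
By (\ref{Phi}) this is negative.

(b) For a pair with overlap $s$, the numbers of slots with values
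$(1,1),(1,0),(0,1)$ are $sM,(1-s)M,(1-s)M$, up to ${\cal O}(M/K^2)$. Up to
factors $e^{{\cal O}(M/K)}$, these values have
$(eK/s)^{sM}[eK/(1-s)]^{2(1-s)M}$ arrangements, and at most
$e^{Mh(s)}K^{(2-s)M}$ of them make both assignments near-solutions. We bound the
number of pairs by the generating function
$\prod_v(1+2\alpha^{k_v}+\beta^{k_v})$. The exponent per clause is at most
\[
\frac KD\,\E\ln(1+2\alpha^k+\beta^k)-2(1-s)\ln\alpha-s\ln\beta-(2-s)
+(1-s)\ln(1-s)+{\cal O}(1/K).
\]

For $s\le0.95$ take $\alpha=z$ and $\beta=1/3$. In this range
$(1-s)\ln(1-s)\le-0.157s$, so the exponent is at most
\[
2\Sigma+K^{-0.054}+s(\ln3+2\ln z+1-0.157)\le2\Sigma+K^{-0.054}-0.05s.
\]
This is negative for $s\ge K^{-0.05}$.

For $s\ge0.95$ take $\alpha=1/10$ and $\beta=z$. By (\ref{deg}) the exponent is
at most
\[
\Phi+K^{-0.42}+(1-s)[2\ln10+\ln z-1+\ln(1-s)],
\]
and the bracket is negative. It remains to sum over polynomially many values of
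the slot counts.
\end{proof}

\section{\label{sec:Frac}Fractional solutions}

In this section and the next, $\lambda>\lambda_*$, so that $\Phi\ge K^{-0.38}$.
For weights $x_v\in[0,1]$ define the \emph{load} of a clause and the entropy by
\begin{equation}
\ell_a(x)=\sum_{v\in a}x_v,\qquad
S(x)=\sum_v\Big[h(x_v)+\frac12k_vx_v^2\Big]-M.\label{S}
\end{equation}
We need weights with loads extremely close to 1 and entropy close to $M\Phi$.

The weights must also be computed by a \emph{local rule}. Such a rule gives each
variable the initial label $\min(k_v,K^2)$ and then runs a number of rounds. In
a round, each clause or variable computes a new label from its own labels and
the multiset of label histories of its neighbors. The number of rounds and the
set of possible labels are finite and independent of $N$. Put
\[
\varepsilon_K=\exp(-K\ln^{5/4}K).
\]

\begin{lemma}\label{lem:frac}
There is a local rule that produces weights $x$ with the following properties.

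(a) All loads are less than 1, and $0<x_v\le K^{-0.04}$. If $k_v>K^{0.01}$, then
$x_v\le3/K$.

(b) W.h.p.\ $\sum_a[1-\ell_a(x)]\le\varepsilon_KM/3$ and
$S(x)\ge M(\Phi-K^{-0.39})$.
\end{lemma}

\begin{proof}
In Appendix~\ref{app:weights} we give a local rule for weights
$0\le y_v\le K^{-0.045}$, vanishing when $k_v>3\ln K$, such that w.h.p.
\begin{equation}
\sum_a|\ell_a(y)-1|\le K^{-0.405}M,\qquad S(y)\ge M(\Phi-K^{-0.4}).\label{y}
\end{equation}

To \emph{trim} a set of weights, divide each weight by
$\max(1,\max_{a\ni v}\ell_a)$. All loads are then at most 1, and the total weight
has fallen by at most $\sum_a(\ell_a-1)_+$. Let $y'$ be the result of trimming
$y$. Put $\delta=K^{-0.395}$ and $g_a=(1-\delta)[1-\ell_a(y')]$. Then
$g_a\in[0,1]$ and $\sum_ag_a\le K^{-0.4}M$. By Lemma~\ref{lem:exp}(b) in
Appendix~\ref{app:exp}, w.h.p.\ some $w\in[0,2/K]^N$ has
$\ell_a(w)=\delta+g_a$ for all $a$. Thus $(1-\delta)y'+w$ has all loads equal
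to 1.

We approximate $w$ locally. Minimize $\sum_a|\ell_a(w)-\delta-g_a|$ over
$[0,2/K]^N$ by $R$ steps of projected subgradient descent, starting at 0 with
step size $R^{-1/2}$. This is a local rule. The minimum is zero, and component
$v$ of a subgradient is at most $k_v$ in absolute value. By the usual regret
bound, the average $\bar w$ of the iterates has objective at most
$(4N/K^2+\sum_vk_v^2)/(2\sqrt R)={\cal O}(N/\sqrt R)$.

Let $x'$ be the result of trimming $(1-\delta)y'+\bar w$, and put
$x=(1-2/R)x'+1/(RK)$. Then (a) holds. This trimming removes weight
${\cal O}(N/\sqrt R)$, so by the Cauchy--Schwarz inequality it removes total load
${\cal O}(NR^{-1/4})$. If $R=R(K)$ is large enough, we obtain the first claim of
(b), and also $\|x-y\|_1\le C\delta M$.

Finally, $|h(x_v)-h(y_v)|\le h(|x_v-y_v|)$ and $k_vy_v\le1$. By concavity of $h$,
\[
S(y)-S(x)\le Nh(\|x-y\|_1/N)+\|x-y\|_1\le C\delta M\ln K.\qedhere
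\]
\end{proof}

\section{\label{sec:Second}Second moment in a rewired ensemble}

\begin{lemma}\label{lem:second}
If $\lambda>\lambda_*$, then with probability $e^{-o(N)}$ some assignment
violates at most $\varepsilon_KM$ clauses.
\end{lemma}

The proof occupies the rest of this section.

\subsection{Rewiring}

Run the rule of Lemma~\ref{lem:frac} on a formula $F$. The \emph{color} of a
variable or clause is the list of all its labels. The \emph{type} $t$ of a slot
is the pair formed by the colors of its clause and its variable. The number of
types is independent of $N$. Let $n_t$ be the number of slots of type $t$, and
let $x_t$ be the common weight of their variables.

Let $F^\pi$ be obtained by a uniformly random permutation $\pi$ of the contents
of the slots within each type. Each clause and each variable keeps the colors of
its neighbors. By induction over rounds, the rule assigns the same colors in
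$F^\pi$ as in $F$. Rewiring therefore partitions the set of formulas into
classes, and $F^\pi$ is uniform in the class of $F$. If $F$ is uniformly random,
so is $F^\pi$.

Call a variable \emph{large} if $k_v>K^{0.01}$. Call a clause \emph{exceptional}
if the degrees of its large variables add up to more than $K\sqrt{\ln K}$.
Rewiring preserves this property. For $k\sim1+{\rm Poisson}(D)$ we have
$\E\exp(0.005\,k\ln K\cdot1\{k>K^{0.01}\})\le2$. By Markov's inequality on the
tree, w.h.p.\ at most $\varepsilon_KM/3$ clauses are exceptional.

We fix $F$ with this property, with those of Lemma~\ref{lem:frac}, and with
$\max_vk_v\le\ln N$. By Markov's inequality we may also assume two further
things. First, the bound of Lemma~\ref{lem:first}(b), multiplied by $N$, holds
for the average over $\pi$. Second, $F^\pi$ has the property of
Lemma~\ref{lem:exp}(a) with probability $1-o(1)$. From here on only $\pi$ is
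random.

\subsection{First moment}

Put two variables in the same \emph{group} if they have the same color and the
same number of slots of each type. There are $(\ln N)^{{\cal O}(1)}$ groups. Let
${\cal A}$ consist of the assignments that have exactly
$\max(0,\lfloor nx-N^{3/4}\rfloor)$ ones in each group of size $n$ and weight
$x$. They all put the same number $m_t=n_tx_t-o(N)$ of ones in the slots of type
$t$. Either $m_t=0$ or $m_t\le n_tx_t-N^{3/4}$.

A \emph{pattern} gives each slot a value 0 or 1. Let ${\cal E}$ be the set of
patterns with $m_t$ ones of each type $t$. Define a law $\mu$ on patterns under
which the clauses are independent and a slot of type $t$ equals 1 with
probability $x_t$. The slots of an exceptional clause are independent, and every
other clause contains at most one 1. Let $H$ be the entropy of $\mu$.

A sample from $\mu$ w.h.p.\ has probability $e^{-H+o(N)}$, has
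$n_tx_t+{\cal O}(N^{2/3})$ ones of each type, and violates at most
$2\varepsilon_KM/3+o(N)$ clauses. Erasing $o(N)$ ones brings it into ${\cal E}$.
This map is at most $e^{o(N)}$-to-one, and it changes probabilities by factors
$e^{o(N)}$. We thus obtain a set ${\cal B}\subset{\cal E}$ of $e^{H+o(N)}$
patterns. Each has $\mu$-probability $e^{-H+o(N)}$ and violates at most
$\varepsilon_KM$ clauses.

Let $Z$ count the assignments in ${\cal A}$ whose pattern in $F^\pi$ lies in
${\cal B}$. Then $\E Z=|{\cal A}||{\cal B}|/|{\cal E}|$, so
\[
\ln\E Z=\sum_vh(x_v)+H-\sum_a\sum_{v\in a}h(x_v)+o(N).
\]
The contribution of a clause to the second and third terms is at least
$\sum_{v\in a}(1-x_v)\ln(1-x_v)\ge-1+\frac12\sum_{v\in a}x_v^2$. Hence
\begin{equation}
\ln\E Z\ge S(x)+o(N)\ge M(\Phi-K^{-0.39})+o(N).\label{EZ}
\end{equation}

\subsection{Second moment}

Recall that $\Phi\ge K^{-0.38}$. By (\ref{EZ}) and Lemma~\ref{lem:first}(b),
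pairs with overlap at least $K^{-0.05}$ contribute at most $(\E Z)^2$ to
$\E Z^2$.

For any other pair in ${\cal A}^2$, let $r_v$ be the fraction of the group of $v$
on which both assignments equal 1. There are $e^{o(N)}$ possible profiles $r$,
and they satisfy
\begin{equation}
0\le r_v\le x_v,\qquad\sum_vk_vr_v\le K^{-0.05}M.\label{low}
\end{equation}
Put
\[
\Delta_v=r_v-x_v^2,\qquad I_v=r_v\ln(r_v/x_v^2)-r_v+x_v^2.
\]
The uniform law on ${\cal A}$ has density at most $e^{o(N)}$ with respect to
independent bits with means $x_v$. By the Chernoff bound, at most
$|{\cal A}|^2\exp[-\sum_vI_v+o(N)]$ pairs have profile $r$.

Fix such a pair. Let $\Delta_t$ be the average of $\Delta_v$ over the slots of
type $t$. For a slot $i$ we write $x_i,\Delta_i$ for the values of its type. The
two patterns in $F^\pi$ are uniform on the set ${\cal E}_r\subset{\cal E}^2$ of
pairs with $n_t(x_t^2+\Delta_t)$ common ones of each type. For a pair of patterns
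define
\[
W(\tau,\tau')=\prod_i\Big[1+\Delta_i\,
\frac{(\tau_i-x_i)(\tau_i'-x_i)}{x_i^2(1-x_i)^2}\Big].
\]
This is the density, with respect to independent bits with means $x_i$, of a
product law $\nu$. Under $\nu$, slot $i$ has the values $(1,1)$ with probability
$x_i^2+\Delta_i$, and both means are still $x_i$.

On ${\cal E}_r$ the counts of $(1,1)$ equal their means under $\nu$. The counts
of $(1,0)$ and $(0,1)$ do not exceed their means and differ from them by $o(N)$.
Stirling's formula gives $\nu({\cal E}_r)=e^{-o(N)}$. Since $W$ takes a constant
value $W_r$ on ${\cal E}_r$, we get
\[
|{\cal E}_r|=e^{o(N)}\frac{|{\cal E}|^2}{W_r},\qquad
|{\cal B}^2\cap{\cal E}_r|\le
e^{o(N)}\frac{|{\cal B}|^2}{W_r}\,\E_{\mu\otimes\mu}W.
\]

The last expectation is a product over clauses, and an exceptional clause
contributes 1. For a set $J$ of slots in any other clause,
$\E_\mu\prod_{i\in J}(\tau_i-x_i)=(1-|J|)\prod_{i\in J}(-x_i)$. Such a clause
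therefore contributes
\[
1+\sum_{|J|\ge2}(|J|-1)^2\prod_{i\in J}\frac{\Delta_i}{(1-x_i)^2}
\le\exp\Big[C\Big(\sum_{i\in a}|\Delta_i|\Big)^2\Big],
\]
where we used $\sum_{i\in a}|\Delta_i|\le\ell_a(x)\le1$. Now $\Delta_i$ is the
average over $\pi$ of $\Delta_v$, where $v$ is the variable placed in slot $i$.
By Jensen's inequality, the contribution of the profile $r$ to
$\E Z^2/(\E Z)^2$ is at most
\begin{equation}
\exp\Big[C\,\E_\pi V(F^\pi)-\sum_vI_v+o(N)\Big],\qquad
V=\sum_{a\ {\rm not\ exceptional}}\Big(\sum_{v\in a}|\Delta_v|\Big)^2.
\label{ratio}
\end{equation}

We claim that
\begin{equation}
V(F^\pi)\le o_K(1)\sum_vI_v\label{key}
\end{equation}
whenever $F^\pi$ has the property of Lemma~\ref{lem:exp}(a). We divide the
variables into three classes. At the cost of a factor 3, each class can be
treated separately. The ratio $I_v/\Delta_v^2$ decreases in $r_v$, so for any
$L\ge e^2$
\begin{equation}
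r_v\le Lx_v^2\quad\Longrightarrow\quad
\Delta_v^2\le\frac{2L}{\ln L}\,x_v^2I_v.\label{chi}
\end{equation}

\emph{Large variables.} Here $x_v\le3/K$. Taking $L=1/x_v$ in (\ref{chi}) gives
$\Delta_v^2\le CI_v/(K\ln K)$. In a clause that is not exceptional,
\[
\Big(\sum|\Delta_v|\Big)^2\le\sum k_v\sum\frac{\Delta_v^2}{k_v}
\le\frac C{\sqrt{\ln K}}\sum\frac{I_v}{k_v}.
\]
Summing over clauses gives (\ref{key}) for this class.

\emph{Other variables with $r_v\le K^{0.02}x_v^2$.} In any clause these satisfy
$\sum k_vx_v^2\le K^{-0.03}$. By (\ref{chi}) and the Cauchy--Schwarz inequality,
$(\sum|\Delta_v|)^2\le K^{-0.01}\sum I_v/k_v$. We again sum over clauses.

\emph{The remaining variables.} These have $|\Delta_v|\le r_v\le CI_v/\ln K$. Let
$s_a\le1$ be the sum of their $r_v$ in clause $a$, and let
$B=\{a:s_a>K^{-0.02}\}$. The clauses outside $B$ satisfy
\[
\sum_{a\notin B}s_a^2\le K^{-0.02}\sum k_vr_v\le\sum r_v.
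\]
By (\ref{low}), $|B|\le K^{-0.03}M$, so Lemma~\ref{lem:exp}(a) gives
\[
\sum_{a\in B}s_a\le1000\sum r_v+4K^{-0.04}|B|
\le1000\sum r_v+\frac12\sum_{a\in B}s_a.
\]
Thus $\sum_as_a^2\le2001\sum r_v$, and (\ref{key}) is proved.

The other permutations have probability $o(1)$, and $V\le M$ always. So
(\ref{ratio}) is at most $e^{o(N)}$, and
$\Pr(Z>0)\ge(\E Z)^2/\E Z^2\ge e^{-o(N)}$. This proves Lemma~\ref{lem:second}.

\section{\label{sec:Life}Lifetime of a random formula}

Here we prove Theorem~\ref{thm:decay}. Fix any $K\ge3$ and let $N$ be large. The
letter $A$ denotes quantities that depend only on $K$ and are bounded by $K^C$.

\subsection{Drops of the lifetime}

By section~\ref{sec:AA} we can choose $\gamma_0$ with
$\ann+2/K\le\gamma_0\le C\ln K/K$. Let random clauses arrive as a Poisson process
of unit rate on $[0,\gamma_0N]$. The \emph{lifetime} is the first time at which
the formula is unsatisfiable, or $\gamma_0N$ if there is no such time.

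We shall add further constraints, all imposed from time zero. An \emph{$s$-pin}
is a constraint $\sigma_v=s$. A clause of length $j$ has $j$ slots. The
\emph{ensemble} $(m,l)$ has, in addition to the Poisson clauses, $m$ random
0-pins and $l$ random clauses of length $K-1$. We write $T$ for its lifetime, and
$T_0$ for the lifetime of the ensemble $(0,0)$. If more constraints $G$ are
added, the lifetime becomes $T(G)$, and we call $T-T(G)$ the \emph{drop} of $G$.
Note that $T(G)=\max_sT(G,\sigma_v=s)$ for every $v$.

For $\theta>0$ define the tilted average
$\langle X\rangle=\E[e^{\theta T}X]/\E e^{\theta T_0}$. The \emph{weight} of an
event is the tilted average of its indicator, and is at most 1. For
$0<L\le1/\theta$ we consider the following weights in the ensemble $(m,l)$.
\begin{itemize}
\item $Q_j(L;m,l)$: a new random clause of length $j$ has drop greater than $L$.
\item $P_s(L;m,l)$: a new random $s$-pin falls on a variable not yet pinned and
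has drop greater than $L$.
\end{itemize}
A 0-pin on a pinned variable has no effect, so the restriction matters only for
$s=1$.

We use the following \emph{telescoping} argument repeatedly. If $r$ constraints
added in turn have total drop greater than $L$, then one of them has drop greater
than $L/r$. Before the first such constraint the total drop is at most $L$, so
$e^{\theta T}$ has changed by at most a factor $e$.

A formula with many frozen variables does not survive long. Let $\phi$ be the
fraction of variables whose $s$-pin has drop greater than $L$. Given $\eta>0$,
put $\varrho=\eta^2$ if $s=0$ and $\varrho=\eta^K$ if $s=1$. Then in every
ensemble
\begin{equation}
\langle1\{\phi\ge\eta\}\rangle\le2e^{-\varrho L/2}\le C(\varrho L)^{-3}
\qquad\text{for }\theta\le\varrho/2.\label{frozen}
\end{equation}
To see this, let $\tau$ be the first time at which at least $\eta N$ variables
cannot take the value $s$. It is a stopping time, and $\phi\ge\eta$ implies
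$T>\tau+L$. After time $\tau$ each new clause makes the formula unsatisfiable
with probability at least $\varrho$. So $T-\tau$ is dominated by an exponential
variable of rate $\varrho$, and (\ref{frozen}) follows.

We need this in a slightly more general form. Suppose that
$X\le\sum_{i=1}^r\E'[\phi_i1_i]$, where $\E'$ averages over some extra random
0-pins. Here $\phi_i$ is a fraction as above, for the enlarged ensemble and a
threshold $L'$, and $1_i$ indicates that the extra pins have total drop at most
$1/\theta$. Since $\phi_i\le\eta+1\{\phi_i\ge\eta\}$, we have
\begin{equation}
\langle1\{X>2r\eta\}\rangle\le C\eta^{-1}(\varrho L')^{-3}
\qquad\text{for }\theta\le\varrho/2.\label{frozen2}
\end{equation}

\subsection{Self-consistency inequalities}

We first bound the effect of a clause by an arbitrarily small multiple of the
effect of a pin.

\begin{lemma}\label{lem:clause}
Let $j\in\{K-1,K\}$, let $n\ge2$ be an integer, and suppose
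$\theta\le(nK)^{-CK}$ and $N\ge4nK$. Then
\begin{align*}
Q_j(L;m,l)\le{}&\frac An\Big[\max_{0\le i<K}P_0\Big(\frac L{3K};m+i,l\Big)
+P_1\Big(\frac L3;m+n(j-1),l\Big)\Big]\\
&+\frac{(nK)^{CK}}{L^3}+\frac{A(m+1)^2}{N^2}+\frac{1\{j=2\}}N .
\end{align*}
\end{lemma}

\begin{proof}
Condition on all constraints of the ensemble and on their arrival times. Let the
new clause be $U=(v_1,\dots,v_j)$, and let $U_i$ be the tuple with entry $i$
omitted. If the clause has drop greater than $L$, then
\begin{equation}
T(U_i=0,\ v_i=1)<T-L\qquad\text{for every }i.\label{bad}
\end{equation}

\emph{Case 1: $T(U=0)<T-L/3$.} Together with (\ref{bad}) this gives
$T(U_i=0)<T-L/3$ for every $i$. Let $\kappa$ be the probability of one of these
$j$ events. By the Loomis--Whitney inequality \cite{LW}, $j$ events that each
ignore a different one of $j$ independent coordinates hold together with
probability at most
\[
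\kappa^{j/(j-1)}\le\kappa/n+1\{\kappa>n^{-K}\}.
\]
Telescoping gives $\langle\kappa\rangle\le e\sum_{i<K}P_0(L/3K;m+i,l)$. The
indicator is covered by (\ref{frozen2}) with $s=0$, $\eta=n^{-K}/2K$ and
$L'=L/3K$.

\emph{Case 2: $T(U=0)\ge T-L/3$.} Call a $(j-1)$-tuple $Y$ \emph{sound} if
$T(Y=0)\ge T-L/3$. In this case every $U_i$ is sound. Call a sound tuple
\emph{fragile} if $(n-1)(j-1)$ further random 0-pins lower $T(Y=0)$ by more than
$L/3$ with probability greater than $1/4$. We telescope and apply
(\ref{frozen2}) in the ensemble $(m+j-1,l)$, with $s=0$, $\eta=1/8nK$ and
$L'=L/3nK$. This shows that the event that some $U_i$ is fragile has weight at
most $(nK)^CL^{-3}$.

Say that $Y$ \emph{forces} $v$ if $Y$ is sound and not fragile, $v$ is neither
pinned nor in $Y$, and $T(Y=0,v=1)<T-L$. Let $q_v$ be the probability that a
random $Y$ forces $v$, and put $\bar q_v=\min(q_v,1/4n)$.

Draw $n$ independent tuples and pin all their entries to 0. Mark each tuple that
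forces $v$ with probability $\bar q_v/q_v$. Given that a particular tuple is
marked, each of the following has probability at most $1/4$: another tuple is
marked; another tuple contains $v$; the other tuples cause a further drop greater
than $L/3$. If none of these happens, then the new pins have total drop at most
$2L/3$, the variable $v$ is unpinned, and its 1-pin has drop greater than $L/3$.
This last event therefore has probability at least $n\bar q_v/4$. Let $\chi$ be
its probability averaged over $v$. Then
\[
\frac1N\sum_v\bar q_v\le\frac{4\chi}n,\qquad
\langle\chi\rangle\le e\,P_1(L/3;m+n(j-1),l).
\]

Call $v$ \emph{heavy} if $q_v>1/4n$. The fraction of heavy variables is at most
$16\chi$. The probability that some $U_i$ forces a $v_i$ that is not heavy is at
most $4K\chi/n$.

By (\ref{bad}), the only remaining possibility is that every entry of $U$ is
heavy, pinned, or repeated in $U$. Apart from the event $j=2$, $v_1=v_2$, at
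least two entries are then heavy, pinned, or equal to an earlier entry. This has
probability at most $K^2[16\chi+(m+K)/N]^2$. Finally,
$\chi^2\le\chi/n+1\{\chi>1/n\}$. The indicator is covered by (\ref{frozen2}) with
$s=1$, $r=1$, $\eta=1/2n$ and $L'=L/3$.
\end{proof}

In the other direction, a pin acts on the rest of the formula through the clauses
of its variable.

\begin{lemma}\label{lem:pin}
There is a Poisson variable $d$, with mean at most $K\gamma_0$, such that
\begin{align*}
P_0(L;m,l)&\le A\,\E\Big[2^d\sum_{0\le i<d}Q_{K-1}\Big(\frac Ld;m,l+i\Big)\Big]
+\frac{A(1+l)}N,\\
P_1(L;m,l)&\le A\,\E\Big[2^d\sum_{0\le i<Kd}P_0\Big(\frac L{Kd};m+i,l\Big)\Big]
+\frac{A(1+l)}N.
\end{align*}
\end{lemma}

\begin{proof}
The number of Poisson clauses with a repeated variable has mean at most
$K^2\gamma_0$. Adding a clause cannot increase $T$, so by the Mecke formula the
tilted mean obeys the same bound. At the cost of the last term we may therefore
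assume that the variable $v$ of the new pin occurs in no short clause, and at
most once in each Poisson clause. By symmetry we fix $v$. Let $d$ be the number
of Poisson clauses that contain it exactly once.

Deleting these $d$ clauses gives a lifetime $T^-\ge T$. Setting $v=0$ turns them
into $d$ independent random clauses of length $K-1$. Setting $v=1$ turns them
into $(K-1)d$ independent random 0-pins. If the pin on $v$ has drop greater than
$L$, then these constraints, imposed from time zero, lower $T^-$ by more than
$L$. We bound $e^{\theta T}$ by $e^{\theta T^-}$ and telescope.

In each resulting term, the Poisson clauses and the added constraints have their
usual law conditioned on avoiding $v$. This condition has probability at least
$e^{-K\gamma_0}2^{-d}$, so removing it costs a factor $A2^d$.
\end{proof}

We now combine the two lemmas. Put $\Lambda=(nK)^{CK}$ and
\[
b(L,m,l)=\frac\Lambda{L^3}+\frac{1+l}N+\frac{m^2}{N^2}.
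\]
Let $\Xi$ be the supremum of $Q_{K-1}/b$ over $L\le1/\theta$, $m$ and $l$. It is
finite because $b\ge1/N$.

For $i,i'\le r$ we have $b(L/r,m+i,l+i')\le Cr^3b(L,m,l)$. Also
$\E[2^dd^4]\le A$. Lemma~\ref{lem:pin} therefore gives $P_0,P_1\le A(\Xi+1)b$.
For $N\ge(nK)^2$ we have $b(L/3,m+nK,l)\le Cb(L,m,l)$. Lemma~\ref{lem:clause}
then gives
\[
\Xi\le\frac An(\Xi+1)+A.
\]
The choice $n=\lceil2A\rceil$ yields $\Xi\le2A+1$ and $\Lambda\le K^{CK}$. So
$P_0,P_1\le Ab$ whenever $\theta\le K^{-CK}$.

Now apply Lemma~\ref{lem:clause} with $j=K\ge3$ and any fixed $n$. Writing
$Q(L)=Q_K(L;0,0)$, we get
\[
Q(L)\le\frac{(nK)^{CK}}{L^3}+\frac A{nN}+\frac A{N^2}
\qquad\text{for }\theta\le(nK)^{-CK}.
\]
We use this first with $n=2$, and then with $n$ arbitrarily large:
\begin{equation}
Q(L)\le\frac{K^{CK}}{L^3}+\frac AN\quad(\theta\le K^{-CK}),\qquad
Q(\sqrt N)\le\frac{\epsilon_N}N\quad(\theta\le N^{-1/2}).\label{Q}
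\end{equation}
Here $\epsilon_N>0$ tends to zero and does not depend on $\theta$.

\subsection{Concentration}

Wu's inequality \cite{Wu} concerns a bounded positive function $G$ of a Poisson
process with intensity measure $\Pi$. It states that
\[
\E[G\ln G]-\E G\ln\E G\le\E\int\big[G^+\ln(G^+/G)-G^++G\big]\,d\Pi,
\]
where $G^+$ is the value of $G$ after a point is added. Take $G=e^{\theta T_0}$.
If the added clause lowers $T_0$ by $u/\theta$, the integrand is
$G[1-(1+u)e^{-u}]\le G\min(u^2,1)$. A clause has the greatest effect when it
arrives at time zero. Hence $\psi(\theta)=\theta^{-1}\ln\E e^{\theta T_0}$
satisfies
\[
\psi'(\theta)\le2\gamma_0N\int_0^{1/\theta}L\,Q(L)\,dL
\le K^{CK}N+\frac{\gamma_0\epsilon_N}{\theta^2}.
\]
For $L\le\sqrt N$ we used $Q\le1$ and the first bound in (\ref{Q}). For larger
$L$ we used the second bound and the monotonicity of $Q$.

At $\theta=\sqrt{\epsilon_N}/N$, Hoeffding's lemma gives
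$\psi(\theta)\le\E T_0+o(N)$. Integrating from there, we obtain
\[
\ln\E e^{\theta(T_0-\E T_0)}\le K^{CK}\theta^2N+o(N)
\qquad(\theta\le K^{-CK}).
\]
By Markov's inequality,
$\Pr(T_0\ge\E T_0+\delta N)\le\exp(-K^{-CK}\delta^2N)$ for fixed $\delta\le1$ and
large $N$. It follows that $\E|T_0-\E T_0|=2\E(T_0-\E T_0)_+=o(N)$.

Set $\gamma_N=\E T_0/N$. The first moment bound gives $\gamma_N\le\ann+o(1)$, so
$\gamma_N+1/K\le\gamma_0$. The number of clauses present at time $t$ is w.h.p.\
$t+o(N)$, and it is at most $t$ with probability bounded away from zero. Both
parts of Theorem~\ref{thm:decay} follow.

\section{\label{sec:Final}Location of the transition}

Let $\gamma=\ann-\lambda K^{-1-1/e}$, with $\lambda>0$ fixed and $K$ large. If
$\lambda<\lambda_*$, Lemma~\ref{lem:first}(a) gives
$\limsup_N\gamma_N\le\gamma$.

Suppose that $\lambda>\lambda_*$. We apply Lemma~\ref{lem:second} and take a
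union bound over the set of violated clauses. It follows that a random formula
with $\lceil(1-\varepsilon_K)M\rceil$ clauses is satisfiable with probability at
least
\[
\exp[-h(\varepsilon_K)M-o(N)].
\]
If $\gamma_N\le(1-\varepsilon_K)\gamma-K^{-2}$, then Theorem~\ref{thm:decay}
bounds the same probability by $\exp(-K^{-CK-4}N)$. Since
$h(\varepsilon_K)\ll K^{-CK-4}$, this is impossible for large $N$. Therefore
$\liminf_N\gamma_N\ge\gamma-2K^{-2}$. As $\lambda$ can be taken arbitrarily close
to $\lambda_*$, Theorem~\ref{thm:main} is proved.

\section{\label{sec:Conclusion}Conclusion}

For the satisfiability transition of positive 1-in-$K$ SAT, the annealing
approximation is correct to all orders in $1/\ln K$, but it is not exact at any
large $K$. Its leading error comes entirely from fluctuations of the degrees.
Once these are fixed, no further reduction of fluctuations changes the bound at
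order $K^{-1-1/e}$. The correction in (\ref{Phi}) is
$\frac{1}{2M}\sum_vz^{2k_v}$, a sum dominated by variables of degree close to
$D/e^2$. The trimming procedure of Ref.~\cite{SKM} starts from variables of
degree one, which are much rarer.

Theorem~\ref{thm:decay} also applies to the case $K=3$ used in simulations of the
adiabatic algorithm. Together with the union bound of section~\ref{sec:Final}, it
shows that at any fixed distance above $\gamma_N$ the minimum number of violated
clauses is w.h.p.\ of order $N$.

We have not shown that $\gamma_N$ converges. Our estimates need very large $K$
and give no new numerical bound for $K=3$. An exact formula at fixed $K$ would
presumably require counting clusters of solutions, with optimal marginals in
place of those of Lemma~\ref{lem:frac}. Finally, the proof is not constructive.
Whether a classical or quantum algorithm can efficiently find solutions close to
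(\ref{main}) remains open.

\appendix

\section{\label{app:exp}Expansion of the random hypergraph}

\begin{lemma}\label{lem:exp}
Let $K$ be large and $\ln K\le D\le2\ln K$. W.h.p.\ the following hold.

(a) In every set $B$ of at most $K^{-0.02}M$ clauses, at most $4|B|$ slots hold
variables that occur 1000 or more times in $B$.

(b) Let $\delta=K^{-0.395}$. For every $g\in[0,1]^M$ with
$\sum_ag_a\le K^{-0.4}M$ there is $w\in[0,2/K]^N$ with $\ell_a(w)=\delta+g_a$ for
all $a$.
\end{lemma}

\begin{proof}
Write $|B|=\beta M$.

(a) Suppose there are $m>4|B|$ such slots. They are covered by
$r=\lfloor m/1000\rfloor$ variables. For given $|B|$ and $m$, this has
probability at most
\[
\binom M{|B|}\binom Nr\binom{K|B|}m\Big(\frac rN\Big)^m
\le\Big[\Big(\frac e\beta\Big)^{1/4}\Big(\frac{CK}\beta\Big)^{1/1000}D\beta\Big]^m
\le\beta^{m/2},
\]
since $K\le\beta^{-50}$. The sum over $m$ and $|B|$ tends to zero.

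(b) For $f\in\mathbb R^M$ put $F_v=\sum_{a\ni v}f_a$. We prove two inequalities
for $F$ and then apply duality. The first adapts an argument of
Ref.~\cite{BGIKS}.

\emph{Step 1.} Call a slot in a set of clauses a \emph{repeat} if its variable
occurs in an earlier slot of the set. The number of repeats does not depend on
the order of the slots. For the set $B$ it is dominated by a binomial variable
with parameters $K|B|$ and $D\beta$. Put $\eta(\beta)=8D\beta+K^{-1/2}$. The
probability that some set of size $\beta M$ has more than $\eta(\beta)K|B|$
repeats is at most
\[
\Big[\frac e\beta\Big(\frac{eD\beta}{\eta}\Big)^{\eta K}\Big]^{|B|}
\le\Big[\frac e\beta\Big(\frac e8\Big)^{\sqrt K-2}(eD\sqrt K\beta)^2\Big]^{|B|}
\le\Big(\frac\beta2\Big)^{|B|}.
\]
So w.h.p.\ there is no such set. We deduce that for all $B$ and $f$
\begin{equation}
\frac1K\sum_v(F_v)_+\ge\sum_{a\in B}(f_a)_+-3\eta(2\beta)\|f\|_1.\label{sparse}
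\end{equation}

Let $B'=\{a\in B:f_a>0\}$, and order all slots by decreasing $|f_a|$. Sum $F_v$
over the variables whose first slot lies in $B'$. The result is at least
$K\sum_{B'}f_a$, minus a loss $|f_a|$ for each slot of two kinds. These are the
slots of $B'$ whose variable occurred earlier, and the slots outside $B'$ whose
variable first occurred in $B'$.

Fix $t>0$ and let $Y=\{a:|f_a|>t\}$. Split $Y\setminus B'$ into at most
$1+|Y|/|B|$ blocks of size at most $|B|$, using one empty block if this set is
empty. A slot of $Y$ that causes a loss is a repeat in the union of $B'\cap Y$
with some block. These unions have total size at most $3|Y|$, so there are at
most $3\eta(2\beta)K|Y|$ such slots. Integrating over $t$ gives (\ref{sparse}).

\emph{Step 2.} We show that w.h.p., for all $f$,
\begin{equation}
\|F\|_1\ge\frac{cK}D\|f\|_1.\label{dense}
\end{equation}
Normalize $\|f\|_1=M$, so that the claim reads $\|F\|_1\ge cN$. Let $B$ index the
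$\lfloor M/1000D\rfloor$ largest values of $|f_a|$. Adding (\ref{sparse}) for $f$
and $-f$ gives $\|F\|_1\ge K(\sum_B|f_a|-0.1M)$. This suffices if
$\sum_B|f_a|\ge M/2$. Otherwise $|f_a|\ge1/2$ on $B$.

Fix an $f$ of the second kind and reveal the slots outside $B$. About $N/1000$
slots remain. If at least $N/2$ of the partial sums $F_v$ have absolute value at
least $1/4$, then at least $N/4$ of them stay unchanged. If not, at least $N/2$
partial sums are below $1/4$ in absolute value. Each of these that receives
exactly one more slot ends with $|F_v|\ge1/4$. By the bounded differences
inequality there are at least $N/4000$ such variables, except with probability
$e^{-cN}$. In both cases $\|F\|_1\ge N/16000$.

The vectors $f$ of the second kind have an $\ell_1$-net of mesh $M/32000D$ and
size $(CD)^M=e^{o_K(1)N}$. The map $f\mapsto F$ has $\ell_1$ norm $K$. A union
bound over the net proves (\ref{dense}).

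\emph{Step 3.} Apply (\ref{sparse}) to the sets $\{a:g_a>t\}$ and integrate over
$0<t<1$:
\[
\sum_af_ag_a\le\frac1K\sum_v(F_v)_++CDK^{-0.4}\|f\|_1.
\]
By (\ref{dense}),
\[
\delta\sum_af_a=\frac\delta K\Big[2\sum_v(F_v)_+-\|F\|_1\Big]
\le\frac1K\sum_v(F_v)_+-\frac{c\delta}D\|f\|_1.
\]
Adding the two gives $\sum_af_a(\delta+g_a)\le\frac2K\sum_v(F_v)_+$ for all $f$.
The right side is the support function of the compact convex set
$\{\ell(w):w\in[0,2/K]^N\}$. This set therefore contains $\delta+g$.
\end{proof}

\section{\label{app:weights}Two corrections to the annealed weights}

We construct the weights $y$ of (\ref{y}). Put $\kappa=K^{-0.04}$ and
$\omega=K^{-1/(2e)}$, so that $\kappa\omega^2=K^{-0.4078\ldots}$. The symbols
$\lesssim$ and $\widetilde{\cal O}$ hide a fixed power of $\ln K$. Expectations
and norms refer to the root clause of the tree of section~\ref{sec:Model}, and $p$
without an index is the weight in one of its slots.

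Let $p_v=z^{k_v}$ if $0.05\ln K\le k_v\le3\ln K$, and $p_v=0$ otherwise. Then
$p_v\le K^{-0.049}$. Put $\xi_a=\ell_a(p)-1$. By (\ref{z}), $-\E\xi$ is the
probability that $1+{\rm Poisson}(Dz)$ falls outside the stated range. Here
$Dz\sim\zeta\ln K$ with $\zeta=1/(e-1)$, and
$\zeta-0.05-0.05\ln(\zeta/0.05)=0.4092\ldots$. The Chernoff bound and
(\ref{asym}) give
\begin{equation}
|\E\xi|\le K^{-0.409},\qquad K\E p^2={\cal O}(\omega^2),\qquad
\E\xi^2=K\E p^2+{\cal O}(K^{-0.8}).\label{xi}
\end{equation}
By Bernstein's inequality, $|\xi|\le\kappa$ except with probability
$\exp(-K^c)$. Every quantity below is bounded by $K^C$ and involves at most $K^C$
clauses. Up to negligible errors we may thus assume $|\xi|\le\kappa$ at all of
them.

For a function $f$ on clauses define
\[
({\cal L}f)_a=\sum_{v\in a}p_v\sum_{b\ni v,\ b\ne a}f_b,
\]
where the inner sum runs over the other slots of $v$. Set
\[
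c_0=-\E(\xi^2+{\cal L}\xi),\qquad \varphi=-\xi^2-{\cal L}\xi-c_0,\qquad
u_v=c_0+\sum_{a\ni v}(\xi_a+\varphi_a).
\]
Let $y_v=p_v(1-u_v)$ if $|u_v|\le1/2$, and $y_v=0$ otherwise. This is a local
rule. Under our assumption $|u_v|\lesssim\kappa$ wherever $p_v>0$, and direct
substitution gives
\begin{equation}
\ell_a(y)-1=-\xi_a(c_0+\varphi_a)-({\cal L}\varphi)_a.\label{res}
\end{equation}

Suppose that $f_b$ is a fixed function of the subtree below $b$. Then the terms
$f_b$ in $({\cal L}f)_{\rm root}$ are independent and identically distributed,
given the degrees at the root. Computing the conditional mean and variance gives
\begin{equation}
\|{\cal L}f\|_2\lesssim\omega\|f\|_2+|\E f|.\label{indep}
\end{equation}
For a clause $b$ with parent variable $v$, let $\xi_b^\circ$ and
$\varphi_b^\circ$ be the values of $\xi_b$ and $\varphi_b$ computed with $p_v$
replaced by 0. They depend only on the subtree below $b$, and
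\[
\xi_b-\xi_b^\circ=p_v,\qquad|\varphi_b-\varphi_b^\circ|\lesssim\kappa p_v.
\]
The same comparison can be made at the root, with one slot omitted. Since
$\E p\le1/K$ and $\E\varphi=0$, it shows that $\E\xi^\circ$ and
$\E\varphi^\circ$ are $\widetilde{\cal O}(\kappa\omega^2)$. It also shows that
omitting a slot changes the $L^2$ norms by $\widetilde{\cal O}(\omega/\sqrt K)$.

We have $\|\sum_{v\in a}p_v^2\|_2\lesssim\kappa\omega$. Hence (\ref{indep}),
applied to $\xi^\circ$, gives $\|{\cal L}\xi\|_2\lesssim\kappa\omega$, and so
$|c_0|+\|\varphi\|_2\lesssim\kappa\omega$. Applied to $\varphi^\circ$, it gives
\[
\|{\cal L}\varphi\|_1\lesssim\kappa K\E p^2+\|{\cal L}\varphi^\circ\|_2
\lesssim\kappa\omega^2.
\]
By (\ref{res}), $\E|\ell(y)-1|\lesssim\kappa\omega^2$. This proves the first part
of (\ref{y}).

For the entropy we expand
\[
h(y_v)=-k_vy_v\ln z+p_v\Big[1-\frac12u_v^2+{\cal O}(|u_v|^3)\Big]
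-\frac12y_v^2+{\cal O}(y_v^3).
\]
By the Cauchy--Schwarz inequality and the bounds on $c_0$ and $\varphi$, w.h.p.
\[
\frac1M\sum_vp_vu_v^2
=\E\big[(1+\xi)\xi^2+\xi\,{\cal L}\xi\big]+\widetilde{\cal O}(\kappa\omega^2)
=K\E p^2+\widetilde{\cal O}(\kappa\omega^2).
\]
The quantity $\frac1M\sum_vk_vy_v^2$ has the same value to this accuracy, so the
two cancel in (\ref{S}). Also $\sum_vk_vy_v=\sum_a\ell_a(y)$. We are left with
\[
\frac{S(y)}M=\frac1M\sum_v\Big(p_v-\frac12p_v^2\Big)-\ln z-1
+\widetilde{\cal O}(\kappa\omega^2).
\]
The Chernoff bound used for (\ref{xi}) gives
$\frac1M\sum_vp_v\ge\frac1{Dz}-K^{-0.409}$ w.h.p. Moreover
$\frac1M\sum_vp_v^2\le\frac KDe^{-D(1-z^2)}+o(1)$. With (\ref{z}) and
(\ref{Phi}), this proves the second part of (\ref{y}).

\end{document}
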